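# Revealed Preference Without Random Assortments: Learning Personalized Preferences under Any Display Policy

Claude

*Autonomous unpublished manuscript*

We study how to learn a low-rank matrix of multinomial logit preferences, for $m$ customer types and $n$ items, from $T$ single choices out of assortments. Existing guarantees for this problem require assortments drawn uniformly at random. We remove that requirement.

For every fixed sequence of assortments and every arrival distribution, a convex estimator learns rank-$r$ preferences with prediction error $O(r(m+n)/T)$. There is no logarithmic factor, no dependence on assortment size, and no coverage or spectral gap condition. A refinement attains the minimax rate of each individual design. We also give guarantees when assortments respond to past sales, and when they are personalized by an arbitrary unknown policy.

## 1. INTRODUCTION

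A firm that wants to personalize its offerings must first learn what its customers like, usually from its own transaction log. Such a log rarely comes from a randomized experiment. A store rotates through a few displays, a website promotes whatever sold yesterday, and some customers visit far more often than others.

Kallus and Udell [2016] showed that low-rank multinomial logit (MNL) preferences can be learned from few choices when types and assortments are uniformly random. For rank $r$, entries bounded by $\gamma$, and assortments of size at most $K$, their Theorem 3.1 bounds the mean squared error by a constant times

$$\gamma^2e^{12\gamma}K^3\,\frac{r(m+n)\log(m+n)}{T}.$$

They identify the random design as a limitation, and leave open the extension of weighted nuclear norms to non-uniform assortment data.

In this paper we give that extension. For a firm that shows the same display to whoever arrives next, the assortments need not be random at all: the randomness of customer arrivals is enough.

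### 1.1. Related Work

Our results draw on three lines of research.

*Learning from Choices.* The closest work is that of Negahban et al. [2018]. For uniformly sampled items they remove the factor $K^3$ and match a lower bound up to a logarithm. They also introduce a Laplacian-weighted nuclear norm, which we build on. Their analysis of it covers pairs drawn i.i.d. from a weighted graph and shown to uniformly random users. It retains the logarithm, and its tuning parameter and admissible sample sizes depend on the graph's spectral gap.

Kallus and Udell [2020] allow unequal arrival rates and a no-purchase option, but their estimation result still uses uniform assortments. Fan et al. [2025] obtain entrywise bounds for Erdős–Rényi pairs. For a single preference vector, Shah et al. [2016] treat general designs in a Laplacian seminorm.

*Matrix Completion.* Negahban and Wainwright [2012] analyze weighted nuclear norms under product sampling. Foygel et al. [2011] prove excess risk of order $\sqrt{r(m+n)\log(m+n)/T}$ under arbitrary i.i.d. sampling, and ask whether empirical weights can avoid the logarithm. We borrow their smoothed weights and their device of discarding improbable entries. Xi et al. [2024] handle non-uniform sampling by working on well-observed submatrices. Liu and Weng [2024] remove the logarithm for i.i.d. entries, under balance and sample size conditions.

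*PAC-Bayesian Bounds.* Gaussian perturbation of both sides of a bilinear form comes from Catoni and Giulini [2017]. Oliveira [2016] uses a related argument for lower tails of quadratic forms. We combine it with random sparsification in the spirit of Maurey's empirical method. Our addition is a sketch whose length varies across rows and columns (Lemma 4.2). It replaces both matrix concentration and the contraction inequality, and it applies to dependent data.

### 1.2. Contributions

We make four contributions.

— Theorem 3.1(a) gives a fast rate for every assortment plan and arrival distribution.

— Theorem 3.1(b) allows assortments that depend on past sales, at an additive cost independent of the rank.

— Theorem 3.1(c) covers arbitrary personalized policies, without logged propensities.

— Theorem 5.1 shows that the convex estimator is minimax optimal for every plan, up to constants depending only on $\gamma$.

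## 2. PROBLEM STATEMENT AND ALGORITHM

The unknown matrix $\Theta^\star$ belongs to

$$\mathcal K=\{\Theta\in\mathbb R^{m\times n}:\ \Theta\mathbf 1=0,\ \|\Theta\|_\infty\le\gamma\}.$$

In round $t=1,\dots,T$, a customer of type $i_t$ sees a set $S_t$ of $K_t\ge2$ items. The law of $(i_t,S_t)$ may depend on the past. Given the past and $(i_t,S_t)$, she chooses $j_t=j\in S_t$ with probability

$$p_j=\frac{\exp(-\Theta^\star_{i_tj})}{\sum_{k\in S_t}\exp(-\Theta^\star_{i_tk})}.\tag{1}$$

We write $\mathbb E_t$ for expectation given the past before round $t$, with any matrix argument held fixed. Row $i$ of $A$, as a column vector, is $A_i$. The letters $c,C$ denote positive absolute constants.

Define the Laplacian $\Lambda(S)$ by

$$x^\top\Lambda(S)x=\operatorname{Var}_S(x)=\frac1{2|S|^2}\sum_{j,k\in S}(x_j-x_k)^2.$$

The *prediction error* and the *exposures* are

$$\mathcal E(A)=\sum_t\mathbb E_t\operatorname{Var}_{S_t}(A_{i_t}),\qquad d_{ij}=\sum_t\mathbb E_t\frac{\mathbb I[i_t=i,\ j\in S_t]}{K_t}.$$

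Note that $\sum_{ij}d_{ij}=T$ and $\mathcal E(A)\le\sum_{ij}d_{ij}A_{ij}^2$.

We consider three regimes.

**(a) Plans.** Types are i.i.d. from an arbitrary distribution $\mu$. The sets $S_t$ are independent of one another and of the types, with known laws that may vary with $t$. Any deterministic sequence qualifies. Put $V=\sum_t\mathbb E\Lambda(S_t)$ and $d_j=\sum_id_{ij}$, so that $d_{ij}=\mu_id_j$.

**(b) Adaptive displays.** The set $S_t$ is any function of the past, including the firm's own randomization. Then $i_t$ is drawn independently from an unknown $\mu$. Put $V=\sum_t\Lambda(S_t)$.

**(c) Arbitrary policies.** Nothing is assumed or known about the law of $(i_t,S_t)$.

In regimes (a) and (b), $\mathcal E(A)=\sum_i\mu_iA_i^\top VA_i$.

*Discussion.* A general design need not identify every entry of $\Theta^\star$, so the error must be measured relative to the design. By Taylor's theorem, $\mathcal E(\Theta-\Theta^\star)/(2T)$ is within a factor $e^{2\gamma}$ of the average Kullback–Leibler error of the predicted choices. Under the uniform design it is proportional to the squared Frobenius error. A no-purchase option is an item that belongs to every $S_t$.

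*Algorithm.* We replace the likelihood by the exponential loss

$$L(\Theta)=\sum_{t=1}^T\frac1{K_t}\sum_{k\in S_t}\exp\Big(\frac{\Theta_{i_tj_t}-\Theta_{i_tk}}2\Big).$$

Losses of this form appear in RankBoost [Freund et al. 2003] and minimum probability flow [Sohl-Dickstein et al. 2011]. Our estimator $\widehat\Theta$ solves the convex program

$$\text{minimize}\quad L(\Theta)+\lambda\|\mathcal W\Theta\|_*\qquad\text{subject to}\quad\Theta\in\mathcal K.\tag{2}$$

The linear map $\mathcal W$ depends on the regime.

In regime (a), fix a probability vector $\nu$ as a guess of $\mu$, and a *core* $I\times J$ of types and items. Let $W$ be the Schur complement of $V$ onto $J$, defined by $x^\top Wx=\min\{y^\top Vy:y_J=x\}$. Set

$$\mathcal W\Theta=\operatorname{diag}(\nu_I)^{1/2}\,\Theta_{IJ}\,W^{1/2}.$$

The default core is the whole matrix, for which $W=V$. An empty core means no penalty.

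In regime (b), let $N_i$ count the arrivals of type $i$ and let $\nu_i=N_i/T$. Set $\mathcal W\Theta=\operatorname{diag}(\nu)^{1/2}\Theta V^{1/2}$.

In regime (c), let also $N'_j=\sum_t\mathbb I[j\in S_t]/K_t$. Set

$$a_i=1+\Big\lfloor\frac{mN_i}T\Big\rfloor,\qquad b_j=1+\Big\lfloor\frac{nN'_j}T\Big\rfloor,\qquad(\mathcal W\Theta)_{ij}=\sqrt{\frac{Ta_ib_j}{mn}}\,\Theta_{ij}.$$

## 3. MAIN RESULT

Three quantities enter our bounds.

— *Penalized dimension.* We put $h=|I|+|J|$ in regime (a), and $h=m+n$ otherwise.

— *Distance from low rank.* We put $\tau_r=\sum_{k>r}\sigma_k(\mathcal W\Theta^\star)$, which vanishes if $\operatorname{rank}\Theta^\star\le r$.

— *Cost of the core and weights.* In regime (a) we put

$$R=\sum_{(i,j)\notin I\times J}\min\{1,\mu_id_j\}+T\sum_i(\sqrt{\mu_i}-\sqrt{\nu_i})^2.$$

This vanishes for the default core and $\nu=\mu$.

THEOREM 3.1. *There are absolute constants $C_\lambda,C$ such that the following holds for $\lambda=C_\lambda\sqrt h$ and any $u\ge1$. With probability at least $1-e^{-u}$, for every solution of (2) and every integer $r\ge1$, the error $\Delta=\widehat\Theta-\Theta^\star$ satisfies the bound for its regime.*

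*(a) For every plan,*

$$\mathcal E(\Delta)\le Ce^{2\gamma}(rh+R+u)+Ce^\gamma\sqrt h\,\tau_r.$$

*(b) For every adaptive display policy,*

$$\mathcal E(\Delta)\le Ce^{2\gamma}\big(rh+n\log(n+\log T)+u\big)+Ce^\gamma\sqrt h\,\tau_r.$$

*(c) For every policy,*

$$\mathcal E(\Delta)\le Ce^\gamma\sqrt h\,\big(\sqrt r\,\|\mathcal W\Delta\|_F+\tau_r\big)+Ce^{2\gamma}(h+u).$$

Part (c) has two immediate consequences when $\operatorname{rank}\Theta^\star\le r$. Take $u=h$. Since $\sum a_i\le2m$ and $\sum b_j\le2n$, we have $\|\mathcal W\Delta\|_F\le4\gamma\sqrt T$. Also $\mathcal E(\Delta)\le4\gamma^2T$. Hence every policy satisfies

$$\frac{\mathcal E(\Delta)}T\le C\gamma e^\gamma\sqrt{\frac{r(m+n)}T}.\tag{3}$$

Suppose moreover that the realized design has *overlap* $\beta\in(0,1]$, meaning that $\mathcal E(A)\ge\beta\|\mathcal WA\|_F^2$ whenever $A\mathbf 1=0$. Solving the resulting quadratic inequality gives

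$$\frac{\|\Delta\|_F^2}{mn}\le\frac{\|\mathcal W\Delta\|_F^2}T\le Ce^{2\gamma}\frac{r(m+n)}{\beta^2T}.\tag{4}$$

## 4. PROOF OF MAIN RESULT

Put $\kappa=e^{-\gamma}$. For $\Theta\in\mathcal K$ we work with $A=\kappa(\Theta-\Theta^\star)$. Its entries are at most $2\gamma e^{-\gamma}<1$ in magnitude.

The analysis will discard a set $\mathcal B$ of entries. Define

$$q_{i,S}(A)=\frac1{2|S|^2}\sum_{\substack{j,k\in S\\(i,j),(i,k)\notin\mathcal B}}(A_{ij}-A_{ik})^2,\qquad q_t=q_{i_t,S_t},$$

$$\mathcal E_{\mathcal B}(A)=\sum_t\mathbb E_tq_t(A),\qquad M=\sum_{(i,j)\in\mathcal B}d_{ij}.$$

Then $\mathcal E_{\mathcal B}\le\mathcal E$ and $\mathcal E_{\mathcal B}(A)\le\sum_{(i,j)\notin\mathcal B}d_{ij}A_{ij}^2$. Write $A\equiv A'$ if $\mathcal E_{\mathcal B}(A-A')=0$.

Call the law of a random matrix *admissible* if the entries are polynomials of degree at most two in finitely many independent Gaussians. The argument rests on three lemmas, proved in Sec. 8.

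LEMMA 4.1. *There are absolute constants $c_0,C_0>0$ with the following property. Fix $\mathcal B$, a probability measure $\pi$ on $\mathbb R^{m\times n}$, and $u\ge1$. Under any policy, with probability at least $1-e^{-u}$,*

$$\kappa\big(L(\Theta)-L(\Theta^\star)\big)\ge c_0\mathcal E(A)-C_0\big(\mathbb E_\rho\mathcal E_{\mathcal B}(Z-A)+\mathrm{KL}(\rho\|\pi)+M+u\big)$$

*simultaneously for all $\Theta\in\mathcal K$ and all admissible laws $\rho$ of $Z$ with $\mathbb E_\rho Z\equiv A$.*

LEMMA 4.2. *Let $h=m'+n'$ and $\chi(Y)=2\sqrt h\|Y\|_*+h$. There is a probability measure $\pi_0$ on $\mathbb R^{m'\times n'}$ such that every $Y$ is the mean of an admissible law $\rho_Y$ with*

$$\mathrm{KL}(\rho_Y\|\pi_0)\le2\chi(Y),\qquad\sum_{ij}\omega_{ij}\operatorname{Var}_{\rho_Y}(Z_{ij})\le16\chi(Y).$$

*The second bound holds for every nonnegative matrix $\omega$ whose row and column sums are at most $2h$.*

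LEMMA 4.3. *Let $g_t\in\mathbb R^s$ be probability vectors, with $g_t$ determined by the end of round $t$. Put $N=\sum_tg_t$ and $\bar N=\sum_t\mathbb E_tg_t$. For $u\ge1$, with probability at least $1-e^{-u}$,*

$$\sum_{i:\ N_i\notin[\bar N_i/2,\,2\bar N_i]}\max\{N_i,\bar N_i\}\le C(s+u).$$

PROOF (THEOREM 3.1). We first derive one inequality, then apply it in each regime.

*A common inequality.* A *frame* consists of three nonrandom objects: a set $\mathcal B$, a linear map $\mathcal T:\mathbb R^{m'\times n'}\to\mathbb R^{m\times n}$ with $m'+n'=h$, and matrices $F_1,\dots,F_\ell$ with $\ell\ge0$. Let $A=\kappa\Delta$. We say that the frame *fits* if two conditions hold.

(F1) For some $\omega$ as in Lemma 4.2, $\mathcal E_{\mathcal B}(\mathcal TY)\le\sum_{ij}\omega_{ij}Y_{ij}^2$ for all $Y$.

(F2) Each $\mathcal E_{\mathcal B}(F_l)\le1$, and $A\equiv\mathcal TY+\sum_lf_lF_l$ for some $Y,f$ with $\|Y\|_*\le7\|\mathcal WA\|_*$ and $\|f\|_2^2\le4\mathcal E(A)$.

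Here $\omega,Y,f$ and $\mathcal W$ may depend on the data. We claim that, outside an event of probability $e^{-u}$ determined by the frame, fitting implies

$$\mathcal E(A)\le C\big(\sqrt{rh}\,\|\mathcal WA\|_F+\kappa\sqrt h\,\tau_r+h+\ell+M+u\big)\quad\text{for all }r\ge1.\tag{5}$$

Let $\zeta_l$ be independent centered Gaussians of variance $s^2=4C_0/c_0$. Apply Lemma 4.1 with the following laws:

$$\pi:\ \mathcal TZ_0+\sum_l\zeta_lF_l,\quad Z_0\sim\pi_0;\qquad\quad\rho:\ \mathcal TZ_0+\sum_l(f_l+\zeta_l)F_l,\quad Z_0\sim\rho_Y.$$

By (F1), independence and Lemma 4.2, $\mathbb E_\rho\mathcal E_{\mathcal B}(Z-A)\le16\chi(Y)+s^2\ell$. By data processing,

$$\mathrm{KL}(\rho\|\pi)\le2\chi(Y)+\frac{\|f\|_2^2}{2s^2}\le2\chi(Y)+\frac{c_0}{2C_0}\mathcal E(A).$$

With $C_\lambda=252C_0$ we obtain

$$\kappa\big(L(\widehat\Theta)-L(\Theta^\star)\big)\ge\frac{c_0}2\mathcal E(A)-\lambda\|\mathcal WA\|_*-C(h+\ell+M+u).$$

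Put $B=\kappa\mathcal W\Theta^\star$. By optimality, the left side is at most $\lambda(\|B\|_*-\|B+\mathcal WA\|_*)$. Mirsky's inequality, $\|B+X\|_*\ge\sum_k|\sigma_k(B)-\sigma_k(X)|$, gives

$$\begin{aligned}\|B\|_*+\|\mathcal WA\|_*-\|B+\mathcal WA\|_*&\le2\sum_k\min\{\sigma_k(B),\sigma_k(\mathcal WA)\}\\&\le2\sqrt r\,\|\mathcal WA\|_F+2\kappa\tau_r.\end{aligned}$$

This proves (5).

*Part (a).* Call type $i$ *well weighted* if $0<\mu_i/2\le\nu_i\le2\mu_i$. Every other type satisfies

$$\max\{\mu_i,\nu_i\}\le12(\sqrt{\mu_i}-\sqrt{\nu_i})^2.\tag{6}$$

Let $\mathcal B$ consist of the rows of those other types, together with the non-core entries having $\mu_id_j<1$. Then $M\le12R$.

Let $H$ be a linear map sending $x\in\mathbb R^J$ to a minimizer in the definition of $W$. Thus $(Hx)_J=x$ and $H^\top VH=W$. For well weighted $i\in I$, set

$$(\mathcal TY)_i=\nu_i^{-1/2}H(W^{1/2})^+Y_i,$$

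and set all other rows to zero. Then $\mathcal E(\mathcal TY)\le2\|Y\|_F^2$, so (F1) holds with $\omega_{ij}=2$. For an empty core, the term $\mathcal TY$ is absent.

At most $R$ non-core entries lie outside $\mathcal B$, since each contributes one to $R$. Let $F_1,\dots,F_\ell$ be an $\mathcal E_{\mathcal B}$-orthonormal basis, modulo $\equiv$, of the matrices supported on these entries. Then $\ell\le R$. The basis is nonrandom because $\mathcal E_{\mathcal B}$ is nonrandom for a plan.

Let $A'$ have row $HA_{iJ}$ for well weighted $i\in I$, and zero rows elsewhere. Then $A'\equiv\mathcal T\mathcal WA$, and $\mathcal E(A')\le\mathcal E(A)$ by minimality. The difference $A-A'$ vanishes on core entries outside $\mathcal B$. Therefore $A-A'\equiv\sum_lf_lF_l$ with

$$\|f\|_2^2=\mathcal E_{\mathcal B}(A-A')\le4\mathcal E(A),$$

which is (F2). Finally, $A_i^\top VA_i\le T$ and (6) give

$$\|\mathcal WA\|_F^2\le\sum_i\nu_iA_i^\top VA_i\le2\mathcal E(A)+12R.$$

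Substituting in (5) and absorbing the square root yields $\mathcal E(A)\le C(rh+R+u+\kappa\sqrt h\,\tau_r)$. Divide by $\kappa^2$.

*Part (b).* Now $V$ is random, so we approximate it from a fixed finite family. Batson et al. [2012] prove that every weighted graph on $n$ vertices, with Laplacian $V$, has a reweighted subgraph with at most $4n$ edges whose Laplacian lies between $V$ and $9V$.

Apply this to our $V$, whose nonzero edge weights are at least $n^{-2}$. The new weights are at most $9T$. Round each up to a number $2^k/n^2$ with integer $k\ge0$. The resulting Laplacian $W$ satisfies $V\preceq W\preceq19V$. It belongs to a nonrandom family of cardinality at most $\exp(Cn\log(n+\log T))$.

For each $W$ in this family and each set $G\subseteq\{i:\mu_i>0\}$, form a frame with $\ell=0$. Let $\mathcal B$ be the rows outside $G$, and let $(\mathcal TY)_i=\mu_i^{-1/2}(W^{1/2})^+Y_i$ for $i\in G$, with other rows zero. A union bound makes (5) valid for all these frames, with $u$ increased by $C(m+n\log(n+\log T))$.

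On the realized data, take the $W$ constructed above and let $G$ be the well weighted types. Then (F1) holds with $\omega_{ij}=1$. Let $Y$ have rows $\mu_i^{1/2}W^{1/2}A_i$ on $G$, and zero rows elsewhere. We have $A\equiv\mathcal TY$. Moreover, $Y$ is obtained from $\mathcal WA$ by left and right multiplications of norms at most $\sqrt2$ and $\sqrt{19}$. Since $\sqrt{38}<7$, the frame fits.

Lemma 4.3, applied to the arrivals, gives

$$M\le C(m+u),\qquad\|\mathcal WA\|_F^2\le2\mathcal E(A)+C(m+u).$$

We conclude as in part (a).

*Part (c).* Form a frame for each pair of positive integer vectors $a,b$ with $\sum a_i\le2m$ and $\sum b_j\le2n$, and each union $\mathcal B$ of rows and columns. Take $\ell=0$, and let $\mathcal T$ be the inverse of the corresponding $\mathcal W$. There are at most $8^h$ frames, so the union bound adds only $Ch$ to $u$.

On the realized data, use the observed $a,b$. Discard the rows with $\sum_jd_{ij}>2N_i$ and the columns with $\sum_id_{ij}>2N'_j$. Two applications of Lemma 4.3 give $M\le C(h+u)$. Put

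$$\omega_{ij}=\frac{mn\,d_{ij}}{Ta_ib_j}\,\mathbb I[(i,j)\notin\mathcal B].$$

Because $a_i\ge mN_i/T$ and $b_j\ge1$, the row sums of $\omega$ are at most $2n$. Likewise its column sums are at most $2m$. Thus (F1) holds, and (F2) holds with $Y=\mathcal WA$. Dividing (5) by $\kappa^2$ completes the proof. $\square$

## 5. OPTIMALITY FOR EVERY PLAN

A type or item that is seldom observed should cost fewer than $r$ parameters. For a plan, put $x_{ij}=\min\{1,\mu_id_j\}$ and

$$D_r(\mu)=\sum_i\min\Big\{r,\sum_jx_{ij}\Big\}+\sum_j\min\Big\{r,\sum_ix_{ij}\Big\}.$$

Then $1\le\sum_i\min\{1,T\mu_i\}\le D_r(\mu)\le r(m+n)$.

THEOREM 5.1. *For every plan with $T\ge2$, every $\mu$, and every integer $r\ge1$,*

$$c\min\{1,\gamma^2\}\,D_r(\mu)\le\inf_{\widehat\Theta}\ \sup_{\Theta^\star\in\mathcal K,\ \operatorname{rank}\Theta^\star\le r}\mathbb E\,\mathcal E(\widehat\Theta-\Theta^\star)\le Ce^{2\gamma}D_r(\mu).$$

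*The upper bound is attained by program (2), with a core and weights chosen using $r$ but not $\mu$.*

PROOF. *Upper bound.* Group the rounds into $T'=\lfloor T/2\rfloor$ pairs, and keep one round of each pair according to a fair coin. The kept rounds form a plan with item exposures $d'_j\le d_j/2$. Its prediction error $\mathcal E'$ satisfies $\mathcal E(\Delta)\le2\mathcal E'(\Delta)+4\gamma^2$.

Let $\nu$ be the empirical distribution of types in the other $T'$ paired rounds. It is independent of the kept data. Let $I$ and $J$ be the rows and columns of the matrix $(\min\{1,\nu_id_j\})_{ij}$ whose sums are at least $r$.

On well weighted rows, $\mu_id'_j\le\nu_id_j$. Using (6) on the remaining rows, the kept plan has

$$rh+R\le D_r(\nu)+13T'\sum_i(\sqrt{\mu_i}-\sqrt{\nu_i})^2.$$

By concavity, $\mathbb ED_r(\nu)\le D_r(\mu)$. Also $\mathbb E(\sqrt{\mu_i}-\sqrt{\nu_i})^2\le\min\{2\mu_i,1/T'\}$. Hence $\mathbb E(rh+R)\le14D_r(\mu)$. Apply Theorem 3.1(a) conditionally on $\nu$ and integrate its tail bound.

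*Lower bound.* Color the items with $r$ colors and fix signs $\epsilon_j$. A *cell* $P$ is the set of entries with a given row and a given color. Let $E_P$ equal $\epsilon_j$ at $(i,j)\in P$ and zero elsewhere, and put $d_P=\sum_{(i,j)\in P}d_{ij}$. Ignore cells with $d_P=0$.

Consider $\Theta=\sum_P\theta_PE_P$, where

$$|\theta_P|\le\delta_P=\tfrac12\min\{1,\gamma\}\min\{1,d_P^{-1/2}\}.$$

These matrices have rank at most $r$. Centering their rows puts them in $\mathcal K$, does not increase the rank, and changes neither the choice probabilities nor the loss.

Give the $\theta_P$ independent priors with densities $\delta_P^{-1}\cos^2(\pi\theta/(2\delta_P))$, whose Fisher informations are $\pi^2/\delta_P^2$. All choice probabilities are at most $e/K_t$, so the Fisher information of the data is at most $e\operatorname{diag}(d_P)$.

The matrix van Trees inequality [Van Trees 1968] bounds the Bayes error matrix below by the inverse of the sum of the prior information and the mean data information. It applies because the model is smooth with finitely many outcomes and the prior vanishes on its boundary. Thus every estimator satisfies

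$$\mathbb E(\hat\theta-\theta)(\hat\theta-\theta)^\top\succeq c\min\{1,\gamma^2\}\operatorname{diag}\big(\min\{1,1/d_P\}\big).$$

Projecting an estimate onto the span of the $E_P$, in the seminorm $\mathcal E^{1/2}$, cannot increase its loss. So the minimax risk is at least

$$c\min\{1,\gamma^2\}\sum_P\mathcal E(E_P)\min\{1,1/d_P\}.$$

Average over independent uniform signs. Since $K_t\ge2$, we have $V_{jj}\ge d_j/2$, so the mean of $\mathcal E(E_P)$ is at least $d_P/2$. The risk is therefore at least $c\min\{1,\gamma^2\}\sum_P\min\{1,d_P\}$.

Next average over independent uniform colors. We have $\min\{1,d_P\}\ge1-\prod_{(i,j)\in P}(1-x_{ij})$. For a cell in row $i$, the right side has mean

$$1-\prod_j\Big(1-\frac{x_{ij}}r\Big)\ge\frac12\min\Big\{1,\frac1r\sum_jx_{ij}\Big\}.$$

Summing over cells gives the first half of $D_r(\mu)$. Coloring the types and taking cells within columns gives the second half by the same argument. The larger half is at least $D_r(\mu)/2$. $\square$

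## 6. EXAMPLES

*Uniform assortments.* In the setting of Kallus and Udell [2016], condition on the sizes $K_t$ and use $\nu=\mu$ with the default core. On matrices with centered rows, $\mathcal WA=sA$ and $\mathcal E(A)=s^2\|A\|_F^2$, where $s^2=\sum_t(1-1/K_t)/(m(n-1))$. Theorem 3.1(a) gives, for every $T$ and with probability at least $1-e^{-(m+n)}$,

$$\frac{\|\Delta\|_F^2}{mn}\le Ce^{2\gamma}\frac{r(m+n)}T+Ce^\gamma\sqrt{\frac{m+n}T}\sum_{k>r}\frac{\sigma_k(\Theta^\star)}{\sqrt{mn}}.\tag{7}$$

*A fixed rotation.* Let arrivals be uniform. Split the items into blocks $B_0,\dots,B_q$ of size $K/2$, and offer each $B_0\cup B_l$ with $l\ge1$ exactly $T/q$ times. Let $\bar x$ be the mean of $x$ on $B_0$. Counting only pairs across the two blocks gives

$$\operatorname{Var}_{B_0\cup B_l}(x)\ge\frac1{2K}\sum_{j\in B_0\cup B_l}(x_j-\bar x)^2.$$

Hence $\mathcal E(\Delta)\ge T\|\Delta\|_F^2/(4mn)$. For rank-$r$ preferences, fewer than $2n/K$ fixed displays achieve the Frobenius rate (7) of fully random assortments.

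*Long tails.* Suppose $\mu_i\asymp i^{-a}$ and $d_j\asymp Tj^{-a}$ for a fixed $a>1$. Put $N=T^{1/a}$ and assume $r\le N\le\min\{m,n\}$. Then $\sum_jx_{ij}$ has order $N/i$ for $i\le N$ and order $(N/i)^a$ afterwards, and similarly for columns. So $D_r(\mu)\asymp N\log(er)$. For fixed $\gamma$, the optimal error per round has order $T^{1/a-1}\log(er)$, however many types and items there are.

## 7. CONCLUSION

Low-rank preferences can be learned from assortment choices without randomizing the assortments. For every plan, a convex program achieves the best possible prediction rate, and the same analysis extends to adaptive and personalized data.

Our optimality claim is limited to plans. We have not shown that the additive term in Theorem 3.1(b), or the rates (3) and (4), are the best attainable efficiently. We retain the entrywise constraint of the original estimator, and we have not optimized the absolute constants.

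## 8. PROOFS OF PRELIMINARY LEMMAS

We use two standard tools. The first is the PAC-Bayesian inequality. Let $f_t(z)$ be bounded and determined by the end of round $t$. For fixed $\pi$, the variable $\int\exp\big(\sum_t[f_t-\log\mathbb E_te^{f_t}]\big)\,d\pi$ has mean one. Markov's inequality and the Donsker–Varadhan formula show that, with probability at least $1-e^{-u}$, every $\rho$ satisfies

$$\mathbb E_\rho\sum_tf_t\le\mathbb E_\rho\sum_t\log\mathbb E_te^{f_t}+\mathrm{KL}(\rho\|\pi)+u.\tag{8}$$

For $g\in[0,1]$ and $|f|\le1$, we bound the logarithms by

$$\log\mathbb Ee^g\le(e-1)\mathbb Eg,\qquad\log\mathbb Ee^{-g}\le-(1-e^{-1})\mathbb Eg,\qquad\log\mathbb Ee^f\le\mathbb Ef+\mathbb Ef^2.\tag{9}$$

The second tool is Gaussian hypercontractivity [Janson 1997]: a Gaussian polynomial $f$ of degree at most two has $\|f\|_4\le3\|f\|_2$. A sum $Q$ of squares of such polynomials therefore has $\mathbb EQ^2\le81(\mathbb EQ)^2$. Let $\phi(x)=\min\{1,x\}$. Cauchy–Schwarz gives $(\mathbb EQ)^2\le\mathbb E[Q/(1+Q)]\,\mathbb E[Q+Q^2]$, and so

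$$\phi(\mathbb EQ)\le82\,\mathbb E\phi(Q).\tag{10}$$

PROOF (LEMMA 4.1). *One round.* Fix $t$ and write $i=i_t$. For $k\in S_t$ put

$$w_k=\sqrt{p_k/p_{j_t}},\qquad x_k=\frac{A_{ij_t}-A_{ik}}{2\kappa}.$$

Round $t$ contributes $K_t^{-1}\sum_kw_k(e^{x_k}-1)$ to $L(\Theta)-L(\Theta^\star)$. Since $\mathcal K$ is convex, $w_ke^{sx_k}\in[\kappa,1/\kappa]$ for $s\in[0,1]$. It follows that

$$w_k(e^{x_k}-1)\ge\frac\kappa2x_k^2+\max\{w_kx_k,-2w_k\}.$$

Indeed, the bound with $w_kx_k$ is Taylor's theorem. The other bound needs checking only for $x_k<0$. There the left side is at least $-w_k$, and $\kappa x_k^2\le w_ke^{x_k}x_k^2\le w_k$.

Call $k$ *retained* if neither $(i,j_t)$ nor $(i,k)$ belongs to $\mathcal B$. Define

$$X_t(Z)=\frac1{2K_t}\sum_{k\text{ retained}}w_k(Z_{ij_t}-Z_{ik}),\qquad z_t=\frac\kappa{K_t}\sum_{k\text{ not retained}}w_k\in[0,1].$$

Because $K_t^{-1}\sum_k(A_{ij_t}-A_{ik})^2\ge\operatorname{Var}_{S_t}(A_i)\ge q_t(A)$, we obtain

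$$\kappa\big(L(\Theta)-L(\Theta^\star)\big)\ge\sum_t\Big(\frac18q_t(A)+\max\{X_t(A),-2\}-2z_t\Big).\tag{11}$$

Condition on the past and on $(i_t,S_t)$. The weight $p_j\sqrt{p_k/p_j}=\sqrt{p_jp_k}$ is symmetric in $j,k$, so $X_t(Z)$ has mean zero. With sums over $j,k\in S_t$ whose entries lie outside $\mathcal B$, its second moment is

$$\frac1{4K_t^2}\sum_j\Big(\sum_k\sqrt{p_k}\,(Z_{ij}-Z_{ik})\Big)^2\le\frac12q_t(Z),$$

by Cauchy–Schwarz. Also $\kappa\sum_{k\in S_t}\sqrt{p_jp_k}\le1$ for each $j$. So the mean of $z_t$ is at most $2|\{j\in S_t:(i,j)\in\mathcal B\}|/K_t$, and $\sum_t\mathbb E_tz_t\le2M$.

*Five deviation bounds.* Let $Z,Z'$ be independent with law $\rho$. Let $\psi$ be truncation to $[-1,1]$, and put $U_t=\eta X_t(Z)$ with $\eta=10^{-6}$. Apply (8), with prior $\pi\otimes\pi$ and confidence parameter $u+2$, to each of

$$-\phi(q_t(Z)),\qquad\phi(q_t(Z-Z')),\qquad-\psi(U_t),\qquad\phi(U_t^2),\qquad z_t.$$

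None of these functions involves $\Theta$. All five bounds hold together with probability at least $1-e^{-u}$, and we work on that event. Write

$$\Gamma=2\,\mathrm{KL}(\rho\|\pi)+u+2,\qquad v=\mathbb E_\rho\mathcal E_{\mathcal B}(Z-A).$$

The condition $\mathbb E_\rho Z\equiv A$ gives $q_{i,S}(\mathbb E_\rho Z-A)=0$ for every $(i,S)$ of positive conditional probability in some round. Almost surely these include all realized pairs $(i_t,S_t)$. We may therefore evaluate $q$ and $X_t$ as though $\mathbb E_\rho Z=A$.

*The quadratic term.* For each such $q=q_{i,S}$ we have $q(A)\le1$ and

$$\mathbb E_\rho q(Z)=q(A)+\tfrac12\mathbb E_\rho q(Z-Z').$$

By (10) and the concavity and subadditivity of $\phi$,

$$\frac{q(A)}{82}\le\mathbb E_\rho\phi(q(Z))\le q(A)+82\,\mathbb E_\rho\phi(q(Z-Z')).\tag{12}$$

The first two deviation bounds, with (9) and the left half of (12), give

$$\mathbb E_\rho\sum_t\phi(q_t(Z))\ge\frac{\mathcal E_{\mathcal B}(A)}{164}-\Gamma,\qquad\mathbb E_\rho\sum_t\phi(q_t(Z-Z'))\le4v+\Gamma.$$

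The right half of (12) now yields

$$\sum_tq_t(A)\ge\frac{\mathcal E_{\mathcal B}(A)}{164}-328v-83\Gamma.\tag{13}$$

*The linear term.* For every $t$,

$$\eta\max\{X_t(A),-2\}\ge\mathbb E_\rho\psi(U_t)-2\phi(\mathbb E_\rho U_t^2)\ge\mathbb E_\rho\psi(U_t)-164\,\mathbb E_\rho\phi(U_t^2).$$

If $\mathbb E_\rho U_t^2\le1$, the first inequality follows from $|y-\psi(y)|\le y^2$. Otherwise its left side is at least $-1$ and its right side is at most $-1$. The second inequality is (10).

Since $\mathbb E_tU_t=0$, (9) bounds both $\log\mathbb E_te^{-\psi(U_t)}$ and $\log\mathbb E_te^{\phi(U_t^2)}$ by $2\mathbb E_tU_t^2\le\eta^2\mathbb E_tq_t(Z)$. The third and fourth deviation bounds therefore give

$$\sum_t\max\{X_t(A),-2\}\ge-165\eta\big(\mathcal E_{\mathcal B}(A)+v\big)-\frac{165\,\Gamma}\eta.\tag{14}$$

*Conclusion.* The fifth bound gives $\sum_tz_t\le4M+\Gamma$. Substitute this, (13) and (14) into (11). The coefficient of $\mathcal E_{\mathcal B}(A)$ is $1/1312-165\eta>0$.

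Finally, each discarded entry of an assortment occurs in at most $2K_t$ ordered pairs, and $\|A\|_\infty\le1$. Hence $\mathcal E_{\mathcal B}(A)\ge\mathcal E(A)-4M$, and the lemma follows. $\square$

PROOF (LEMMA 4.2). Let $\alpha$ range over the disjoint union of the row and column indices. The singular value decomposition provides vectors $v_\alpha$ with

$$Y_{ij}=\langle v_i,v_j\rangle,\qquad\sum_\alpha\|v_\alpha\|_2^2=2\|Y\|_*.$$

Give index $\alpha$ the sketch length $k_\alpha=1+\lfloor\sqrt h\,\|v_\alpha\|_2^2\rfloor$. Then $\sum_\alpha k_\alpha\le\chi(Y)$ and $\|v_\alpha\|_2^2\le k_\alpha/\sqrt h$.

Take independent standard Gaussian vectors $g_s$ and scalars $\xi_{\alpha s}$. Define

$$x_{\alpha s}=\langle v_\alpha,g_s\rangle+\Big(\frac{k_\alpha}{\sqrt h}\Big)^{1/2}\xi_{\alpha s}\quad(s\le k_\alpha),\qquad Z_{ij}=\frac1{\min\{k_i,k_j\}}\sum_{s\le\min\{k_i,k_j\}}x_{is}x_{js}.$$

The law $\rho_Y$ of $Z$ is admissible and has mean $Y$.

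Each $x_{\alpha s}$ has variance at most $2k_\alpha/\sqrt h$. A product of two centered jointly Gaussian variables has variance at most twice the product of their variances. The summands of $Z_{ij}$ are independent, so

$$\operatorname{Var}(Z_{ij})\le\frac{8k_ik_j}{h\min\{k_i,k_j\}}\le\frac{8(k_i+k_j)}h.$$

Summing against $\omega$ gives at most $16\sum_\alpha k_\alpha\le16\chi(Y)$.

To define $\pi_0$, draw the lengths independently with $\mathbb P(k_\alpha=k)=2^{-k}$ for $k\ge1$. Then form $Z$ by the same formulas with every $v_\alpha=0$. This law does not depend on $Y$.

Fixing the lengths costs $(\log2)\sum_\alpha k_\alpha$ in relative entropy. Given the lengths and the $g_s$, the array $(x_{\alpha s})$ is a shift of its prior Gaussian law. The expected cost of the shift in one coordinate is $\|v_\alpha\|_2^2\sqrt h/(2k_\alpha)\le1/2$. Convexity of relative entropy and data processing give

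$$\mathrm{KL}(\rho_Y\|\pi_0)\le\big(\log2+\tfrac12\big)\sum_\alpha k_\alpha\le2\chi(Y).\qquad\square$$

PROOF (LEMMA 4.3). For a set $P$ of indices, write $N(P)=\sum_{i\in P}N_i$, and similarly $\bar N(P)$. Put $u'=u+(s+1)\log2$. Apply (8) and (9), with a one-point prior, to $\pm\sum_{i\in P}g_{ti}$. By a union bound, with probability at least $1-e^{-u}$ every $P$ satisfies

$$(1-e^{-1})\bar N(P)-u'\le N(P)\le(e-1)\bar N(P)+u'.$$

For $P=\{i:N_i<\bar N_i/2\}$, the left inequality gives $\bar N(P)\le8u'$. For $P=\{i:N_i>2\bar N_i\}$, the right inequality gives $N(P)\le8u'$. $\square$
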